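\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts,algorithm,geometry,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ED}{\mathbf{E}_{\mathfrak{D}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\bar{Z}}

\begin{document}

\begin{frontmatter}

\title{A dimension-free gain in the convergence rate of adaptive sketch-and-project methods for tensor linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
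The tensor sketch-and-project method is known to converge in mean square with factor $1-\lambda$, where $\lambda$ is the smallest eigenvalue of the expected projector. Sampling $q$ sketches in proportion to their losses is known to give $1-(1+1/q)\lambda$, so the guaranteed gain vanishes as $q$ grows. Under the same hypotheses, we obtain the factor $1-25\lambda/(17+8\kappa)$, where $\kappa\leq\min\{1,q\lambda\}$ is small for ill-conditioned systems. The limiting constant $25/17$ cannot be raised to $9/5$. The result is a case of one theorem that covers every distribution of sketches, reweighted by any power $\alpha\geq0$ of the loss. For large $\alpha$ it gives a relative gain of order $(\log\alpha)/\alpha$, and this order is optimal. We also express the bound in the Fourier domain and prove convergence when the Fourier slices are sampled separately and the real part is returned.
\end{abstract}

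\end{frontmatter}

\section{Introduction}\label{sec:int}

This paper concerns randomized solvers for the consistent system
\begin{equation}\label{eq:sys}
\cA*\cX=\cB,
\end{equation}
in which $\cA\in\mathbb{R}^{m\times n\times l}$ and $\cB\in\mathbb{R}^{m\times p\times l}$ are given, $\cX\in\mathbb{R}^{n\times p\times l}$ is unknown, and $*$ is the t-product of Kilmer and Martin \cite{KM}. Ma and Molitor \cite{MM} adapted the randomized Kaczmarz method \cite{SV} to (\ref{eq:sys}), which gave the TRK method. Building on the matrix framework of \cite{GR,GMMN}, Tang, Yu, Zhang and Li \cite{TYZL} then introduced the tensor sketch-and-project (TSP) method and several adaptive variants. Their basic result \cite[Theorem 3.1]{TYZL} is
\begin{equation}\label{eq:old}
\E\big[\|\cX^{t}-\cX^{\star}\|_{F(\cQ)}^{2}\big]\leq(1-\lambda)^{t}\|\cX^{0}-\cX^{\star}\|_{F(\cQ)}^{2},
\end{equation}
where $\lambda$ is the smallest eigenvalue of the expected projector. Their ATSP-PR method picks one of $q$ sketches with probability proportional to its current loss. For this method, \cite[Theorem 3.4]{TYZL} replaces $\lambda$ by $(1+1/q)\lambda$.

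The extra term comes from the fact that the sketch just used has zero loss, as in the work of Bai and Wu \cite{BW}, and it is negligible for large $q$. For matrices, the preprint \cite[Section 2.4]{GMMN} announces a gain by a factor of two, but Theorem \ref{thm:lim} below shows that the convergence factor $1-2\lambda$ does not hold in general. Steinerberger \cite{St} and, more recently, Coleman \cite{Co} studied probabilities proportional to an arbitrary power of the residual. These analyses all estimate the decrease of the error in a single step. They improve on (\ref{eq:old}) only as far as the losses are uneven, so their worst-case gain vanishes as the number of sketches grows. The recent sublinear bounds of \cite{DD}, which are free of condition numbers, address a different question.

More is known for fixed probabilities. For randomized coordinate descent, Nesterov \cite[Theorem 5]{Ne} combined two quadratic measures of the error and obtained an exponent up to twice the one-step exponent; see also \cite{LX,LW}. That argument depends on the expected step being linear in the error, which fails for adaptive sampling.

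We obtain a gain of this kind for adaptive sampling. Draw the sketch from an arbitrary distribution reweighted by the $\alpha$-th power of the loss, so that $\alpha=0$ gives the TSP method and $\alpha=1$ gives the ATSP-PR method. With no hypothesis beyond that of (\ref{eq:old}), Theorem \ref{thm:main} replaces $(1-\lambda)^t$ by $\min\{(1-\lambda)^t,\,e(1-\gamma)^t\}$. Here $\gamma/\lambda$ depends only on $\alpha$ and on a parameter $\kappa\leq1$, and it exceeds $1$ whenever $\kappa<1$. For $q$ equally likely sketches we have $\kappa\leq q\lambda$, and the ATSP-PR method has
$$\gamma=\frac{25\,\lambda}{17+8\kappa}.$$
On ill-conditioned systems this is about $1.47\lambda$, however large $q$ is.

At $\alpha=0$ our argument reduces to Nesterov's, written for projectors, and we claim no novelty for that endpoint. For $\alpha>0$ the result is, to our knowledge, new even for matrices. The new ingredient is a nonquadratic potential, defined by a maximization problem that penalizes large sketched losses. Theorem \ref{thm:lim} shows that the gain has the right order as $\alpha\to\infty$. It also places the best constant for $\alpha=1$ between $25/17$ and $9/5$; we do not determine it exactly. Finally, we analyze the second improved strategy of \cite{TYZL}, for which no guarantee was given there.

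Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} contains the method, the main theorem and the examples that limit it. Section \ref{sec:F} passes to the Fourier domain, Section \ref{sec:II} treats the second improved strategy, and Section \ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We keep the tensor notation of \cite{KM,TYZL}. For a third-order tensor $\cX$ with frontal slices $\cX_{(1)},\dots,\cX_{(l)}$, the matrix $\mathrm{unfold}(\cX)$ stacks the slices vertically, and $\mathrm{bcirc}(\cX)$ is the block circulant matrix with first block column $\mathrm{unfold}(\cX)$.

\begin{definition}[t-product \cite{KM}]\rm
The tensor $\cA*\cX$ is determined by $\mathrm{unfold}(\cA*\cX)=\mathrm{bcirc}(\cA)\,\mathrm{unfold}(\cX)$.
\end{definition}

The identity $\cI$, transposes, inverses, Moore--Penrose inverses, square roots and T-positive definiteness correspond to the matrix notions under $\mathrm{bcirc}$. For a T-symmetric T-positive semidefinite $\cQ$, put $\|\cX\|_{F(\cQ)}=\|\cQ^{\frac12}*\cX\|_F$.

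Fix a T-symmetric T-positive definite $\cQ\in\mathbb{R}^{n\times n\times l}$ and a distribution $\mathfrak{D}$ of sketches $\cS\in\mathbb{R}^{m\times\tau\times l}$. Let $\cX^\star$ solve (\ref{eq:sys}), and set
$$\cG=\cS*(\cS^{T}*\cA*\cQ^{-1}*\cA^{T}*\cS)^{\dag}*\cS^{T},\qquad \cZ=\cQ^{-\frac12}*\cA^{T}*\cG*\cA*\cQ^{-\frac12},$$
$$Z=\mathrm{bcirc}(\cZ),\qquad x=\mathrm{unfold}\big(\cQ^{\frac12}*(\cX-\cX^\star)\big).$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. Thus $\|x\|=\|\cX-\cX^\star\|_{F(\cQ)}$.

\begin{lemma}[see {\cite[Section 3]{TYZL}}]\label{lem:red}
The matrix $Z$ is an orthogonal projector. The update $\cX\mapsto\cX-\cQ^{-1}*\cA^T*\cG*(\cA*\cX-\cB)$ sends $x$ to $x-Zx$, and the sketched loss $f_{\cS}(\cX)=\|\cA*\cX-\cB\|_{F(\cG)}^2$ equals $\|Zx\|^2$.
\end{lemma}

Our only standing assumption is that of \cite[Theorem 3.1]{TYZL}:
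$$\bZ=\ED[Z]\ \text{ is positive definite.}$$
We write $\lambda=\lambda_{\min}(\bZ)$. For $\alpha\geq0$ and $x\neq0$, the reweighted expectation of a function $g$ of the sketch is
$$\E_x[g]=\frac{\ED[\|Zx\|^{2\alpha}g]}{\ED[\|Zx\|^{2\alpha}]},$$
with the convention $0^0=1$. The denominator is positive because $\lambda>0$.

\begin{definition}\label{def:nu}\rm
Given $\alpha\geq0$, let $\nu$ be the smallest number such that
$$\E_x\big[\langle Zx,\bZ^{-1}Zx\rangle\big]\leq\nu\,\E_x\big[\|Zx\|^2\big]\quad\text{for all }x\neq0,$$
and let $\kappa=\lambda\nu$.
\end{definition}

For $\alpha=0$, $\nu$ is the parameter used in the analysis of accelerated sketch-and-project methods \cite{Tu,GHRS}.

\begin{lemma}\label{lem:nu}
For every $\alpha$ we have $\nu\leq\operatorname{ess\,sup}\|Z\bZ^{-1}Z\|_2$ and $\kappa\leq1$. If $\mathfrak{D}$ is uniform on a list of $q$ sketches, then $\kappa\leq q\lambda$.
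\end{lemma}
\emph{Proof:} The first bound follows from $Z^2=Z$, and the second from $\|\bZ^{-1}\|_2=1/\lambda$. In the uniform case $Z\preceq q\bZ$ for each sketch, so $\|Z\bZ^{-1}Z\|_2=\|\bZ^{-\frac12}Z\bZ^{-\frac12}\|_2\leq q$. \hfill$\square$

\section{TSP method with loss-weighted sampling}\label{sec:main}

\subsection{The method}

Algorithm \ref{alg} applies the power weights of \cite{St} to a general distribution of sketches.

\begin{algorithm}[htbp]
\caption{TSP($\alpha$) method}\label{alg}
\textbf{Input:} $\cX^0$, $\cA$, $\cB$

\textbf{Parameters:} distribution $\mathfrak{D}$, tensor $\cQ$, exponent $\alpha\geq0$

\textbf{for} $t=0,1,2,\dots$ (the iterate is kept fixed once $\cA*\cX^t=\cB$)

\qquad Draw $\cS$ with density $f_{\cS}(\cX^t)^\alpha/\ED[f_{\cS}(\cX^t)^\alpha]$ relative to $\mathfrak{D}$

\qquad $\cX^{t+1}=\cX^t-\cQ^{-1}*\cA^T*\cG*(\cA*\cX^t-\cB)$

\textbf{end for}

\textbf{Output:} the final iterate
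\end{algorithm}

\begin{remark}\rm
The choice $\alpha=0$ gives the TSP and NTSP methods of \cite{TYZL}. If $\mathfrak{D}$ is uniform on $q$ sketches, then $\alpha=1$ gives the ATSP-PR method, and $\lambda$ is the constant called $\delta^2_{\mathbf{u}}$ there. In that case the max-distance rule is the limit $\alpha\to\infty$.
\end{remark}

\subsection{Convergence}\label{sec:conv}

We need three lemmas. The first is an elementary inequality that carries most of the argument, the second constructs the potential, and the third converts a decrease of the potential into an error bound.

\begin{definition}\rm
A number $b>0$ is \emph{admissible} for $\alpha\geq0$ if
\begin{equation}\label{eq:adm}
\alpha b^2(1+2b)^{4\alpha+3}\leq1,
\end{equation}
or if $\alpha=1$ and $b=8/9$.
\end{definition}

\begin{lemma}\label{lem:pt}
Let $b$ be admissible for $\alpha$. There is a continuous nondecreasing function $w:[0,\infty)\to[1,\infty)$ with the following property. For any vectors $r,v$ of a real inner product space, with $R=\|r\|^2$, $y=\|v\|^2$ and $\xi=\langle r,v\rangle$,
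\begin{equation}\label{eq:pt}
R^\alpha(R+2b\xi-1-2b)\ \geq\ 2(1+b)\big(w(y)\xi-1\big)+1-\big(2w(y)-1\big)y.
\end{equation}
\end{lemma}
\emph{Proof:} Write $w=w(y)$ and $D=R+2b\xi-1-2b$, and let $P$ be the left side of (\ref{eq:pt}) minus the right side. Expanding $\|v-r\|^2=R-2\xi+y$ shows that
\begin{equation}\label{eq:P}
P=(R^\alpha-w)D+w\|v-r\|^2+(w-1)(y-1-2b).
\end{equation}
Also $D=(1+2b)(R-1)+2b\langle r,v-r\rangle$. Completing the square in $v-r$ therefore gives, for every real $c$,
\begin{equation}\label{eq:sq}
cD+\|v-r\|^2\geq c\big[(1+2b)(R-1)-b^2Rc\big].
\end{equation}

\emph{Part 1: $b$ satisfies (\ref{eq:adm}).} Put
$$s=\max\Big\{1,\frac{y}{4(1+b)^2}\Big\},\qquad w=s^\alpha,\qquad \theta=\frac Rs,\qquad c=\theta^\alpha-1.$$
If $w>1$, then $y>1+2b$, so the last term of (\ref{eq:P}) is nonnegative. Since $R^\alpha-w=wc$, it suffices to prove $cD+\|v-r\|^2\geq0$. We may assume $cD<0$. Then $\alpha>0$, and one of three cases occurs.

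(i) $\theta<1$ and $s=1$. Here $R=\theta$ and $c<0$, and
$$-Rc=R(1-R^\alpha)\leq\alpha R\log(1/R)\leq\alpha(1-R),$$
where $R\log(1/R)$ is read as $0$ at $R=0$. As $\alpha b^2\leq1$, the bracket in (\ref{eq:sq}) is nonpositive. Hence the right side of (\ref{eq:sq}) is nonnegative.

(ii) $\theta<1$ and $s>1$. Here $D>0$ and $c\geq-1$. Moreover $4(1+b)^2R<y$, so $2(1+b)\xi\leq2(1+b)\sqrt{Ry}\leq y$. Thus
$$cD+\|v-r\|^2\geq\|v-r\|^2-D=y-2(1+b)\xi+1+2b>0.$$

(iii) $\theta>1$. Here $D<0$, so $R<1+2b+2b\sqrt{Ry}$. Divide by $s$ and use $s\geq1$ and $y\leq4(1+b)^2s$ to get
$$\theta<1+2b+4b(1+b)\sqrt\theta.$$
If $\sqrt\theta\geq(1+2b)^2$, division by $\sqrt\theta$ would give $\sqrt\theta<1+4b(1+b)=(1+2b)^2$, which is absurd. So $\theta<(1+2b)^4$. Since $R\geq\theta>1$,
$$c\leq\alpha\theta^\alpha\log\theta\leq\alpha\theta^{\alpha+1}\Big(1-\frac1\theta\Big)\leq\alpha(1+2b)^{4\alpha+4}\Big(1-\frac1R\Big).$$
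By (\ref{eq:adm}), $b^2Rc\leq(1+2b)(R-1)$. As $c>0$, the right side of (\ref{eq:sq}) is again nonnegative.

\emph{Part 2: $\alpha=1$ and $b=8/9$.} Put
$$y_1=\frac{2+b-2b^2}{b^3}=\frac{477}{256},\qquad w=1+\frac{b^3}{2(1+b)}\max\{y-y_1,0\}.$$
For $\alpha=1$ we have
\begin{equation}\label{eq:P1}
P=R^2-(1+2b)(R-1)+2\big(bR-(1+b)w\big)\xi+(2w-1)y.
\end{equation}

Suppose first that $\Delta=y-y_1\geq0$. The number $d=(1+b)w/b$ satisfies $2d=1+2b+b^2y$, and hence
$$P=(R+b\xi-d)^2+b^2(Ry-\xi^2)+\big[(2w-1)y+1+2b-d^2\big].$$
The first two terms are nonnegative. The bracket equals
$$\frac{2(1-b^2)^2}{b^3}+\frac{3+b-4b^2-b^3}{1+b}\,\Delta+b^3\Big(\frac1{1+b}-\frac b4\Big)\Delta^2.$$
Its coefficients are positive, because $3+b-4b^2-b^3=19/729$ and $b(1+b)<4$. Thus $P\geq0$.

Suppose next that $y<y_1$, so that $w=1$. By (\ref{eq:P}) and (\ref{eq:sq}) with $c=R-1$,
$$P\geq(R-1)^2(1+2b-b^2R).$$
This settles the range $R\leq(1+2b)/b^2=225/64$. For larger $R$ we have $bR-1-b>1$ and $R>y_1$, and (\ref{eq:P1}) gives
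$$P\geq R^2-(1+2b)(R-1)-2(bR-1-b)\sqrt R\sqrt y+y.$$
The right side decreases in $\sqrt y$ on $[0,\sqrt{y_1}]$, since $\sqrt{y_1}<(bR-1-b)\sqrt R$. At $y=y_1$ it is the value of $P$ for $v=-\sqrt{y_1/R}\,r$, which is nonnegative by the case $\Delta\geq0$. \hfill$\square$

\medskip
Fix the function $w$ of Lemma \ref{lem:pt} and let $\psi(y)=\int_0^yw(s)\,ds$. For $\omega>0$ define
$$F_\omega(z)=\omega\,\ED\Big[\psi\Big(\frac{\|Zz\|^2}{\lambda\omega}\Big)\Big],\qquad G_\omega(x)=\max_z\big\{2\langle x,z\rangle-F_\omega(z)\big\}.$$
The potential is
$$\Phi(x)=G_{\|x\|^2}(x)\quad(x\neq0),\qquad\Phi(0)=0.$$
If $w\equiv1$, then $\Phi(x)=\lambda\langle x,\bZ^{-1}x\rangle$, which corresponds to the second quadratic in Nesterov's argument. In general, $w$ penalizes sketched losses of the maximizer $z$ that are large compared with $\lambda\|x\|^2$.

\begin{lemma}\label{lem:drift}
Let $b$ be admissible for $\alpha$ and let $V(x)=(1+b\kappa)\|x\|^2+b\,\Phi(x)$. Then $0\leq V(x)\leq(1+b+b\kappa)\|x\|^2$ and, for $x\neq0$,
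\begin{equation}\label{eq:drift}
\E_x[V(x-Zx)]\leq V(x)-(1+2b)\lambda\|x\|^2.
\end{equation}
\end{lemma}
\emph{Proof:} The function $\psi(y)-y$ is nonnegative, nondecreasing, convex and continuously differentiable. Consequently
\begin{equation}\label{eq:cvx}
z\mapsto F_\omega(z)-\lambda^{-1}\langle z,\bZ z\rangle\quad\text{is nonnegative, convex and }C^1.
\end{equation}
Differentiation under the expectation is allowed because $\|Z\|_2\leq1$. It follows that $F_\omega(z)\geq\|z\|^2$, so the maximum defining $G_\omega$ is attained and $0\leq G_\omega(x)\leq\|x\|^2$. This proves the bounds on $V$.

From $F_{a^2\omega}(az)=a^2F_\omega(z)$ we get $\Phi(ax)=a^2\Phi(x)$, so we may assume $\|x\|=1$. Let $z$ attain the maximum in $G_1(x)=\Phi(x)$. Then $\nabla F_1(z)=2x$, and (\ref{eq:cvx}) gives
$$F_1(z+d)\geq F_1(z)+2\langle x,d\rangle+\lambda^{-1}\langle d,\bZ d\rangle\quad\text{for all }d.$$
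Hence, for any $h$,
\begin{align*}
G_1(x-h)&\leq\Phi(x)-2\langle h,z\rangle+\max_d\big\{-2\langle h,d\rangle-\lambda^{-1}\langle d,\bZ d\rangle\big\}\\
&=\Phi(x)-2\langle h,z\rangle+\lambda\langle h,\bZ^{-1}h\rangle.
\end{align*}
The quantity $\omega\psi(y/\omega)=\int_0^yw(s/\omega)\,ds$ is nonincreasing in $\omega$, so $G_\omega$ is nondecreasing in $\omega$. Since $\|x-Zx\|\leq1$, we have $\Phi(x-Zx)\leq G_1(x-Zx)$. Taking $h=Zx$ yields
\begin{equation}\label{eq:step}
\Phi(x-Zx)\leq\Phi(x)-2\langle Zx,Zz\rangle+\lambda\langle Zx,\bZ^{-1}Zx\rangle.
\end{equation}

Set $r=Zx/\sqrt\lambda$ and $v=Zz/\sqrt\lambda$, and define $R,y,\xi$ as in Lemma \ref{lem:pt}. We have $\|x-Zx\|^2=1-\lambda R$. By Definition \ref{def:nu}, the last term of (\ref{eq:step}) has $\E_x$-expectation at most $\kappa\lambda\E_x[R]$. Therefore
\begin{align}
V(x)-\E_x[V(x-Zx)]&\geq(1+b\kappa)\lambda\E_x[R]+2b\lambda\E_x[\xi]-b\kappa\lambda\E_x[R]\notag\\
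&=\lambda\,\E_x[R+2b\xi].\label{eq:dec}
\end{align}

It remains to bound the last expectation. The equation $\nabla F_1(z)=2x$ reads $x=\lambda^{-1}\ED[w(y)Zz]$. Its inner products with $x$ and with $z$ give
$$\ED[w(y)\xi]=1,\qquad 2\,\ED[w(y)y]=2\langle x,z\rangle\leq1+\|z\|^2\leq1+\ED[y],$$
where the last step uses $\bZ\succeq\lambda I$. So the right side of (\ref{eq:pt}) has nonnegative $\ED$-expectation, and $\ED[R^\alpha(R+2b\xi-1-2b)]\geq0$. This says that $\E_x[R+2b\xi]\geq1+2b$. Together with (\ref{eq:dec}), it proves (\ref{eq:drift}). \hfill$\square$

\begin{lemma}\label{lem:seq}
Let $0<\gamma\leq1$, let $(u_t)$ be nonincreasing, and suppose that $0\leq W_t\leq u_t$ and $W_{t+1}\leq W_t-\gamma u_t$ for all $t\geq0$. Then $u_t\leq e(1-\gamma)^tu_0$.
\end{lemma}
\emph{Proof:} The hypotheses give $W_t\leq(1-\gamma)^tu_0$. Let $j=\lfloor1/\gamma\rfloor$. If $t<j-1$, then $(1-\gamma)^t\geq(1-1/j)^{j-1}>1/e$, and the claim follows from $u_t\leq u_0$. If $t\geq j-1$, then
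$$j\gamma u_t\leq\gamma\sum_{i=t-j+1}^tu_i\leq W_{t-j+1}\leq(1-\gamma)^{t-j+1}u_0.$$
The function $s\mapsto js(1-s)^{j-1}$ increases on $[0,1/j]$, and $1/(j+1)<\gamma\leq1/j$. Hence $j\gamma(1-\gamma)^{j-1}\geq(j/(j+1))^j>1/e$, which completes the proof. \hfill$\square$

\begin{theorem}\label{thm:main}
Assume that $\ED[\cZ]$ is T-symmetric T-positive definite. Let $\alpha\geq0$, let $b$ be admissible for $\alpha$, and put
\begin{equation}\label{eq:gamma}
\gamma=\frac{(1+2b)\lambda}{1+b+b\kappa}=\Big(1+\frac{b(1-\kappa)}{1+b+b\kappa}\Big)\lambda.
\end{equation}
Then, for every $\cX^0$ and every $t\geq0$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:main}
\E\big[\|\cX^{t}-\cX^{\star}\|_{F(\cQ)}^{2}\big]\leq\min\big\{(1-\lambda)^t,\ e(1-\gamma)^{t}\big\}\,\|\cX^{0}-\cX^{\star}\|_{F(\cQ)}^{2}.
\end{equation}
In particular, (\ref{eq:main}) holds with
$$\gamma=\frac{2\lambda}{1+\kappa}\ \text{ if }\alpha=0,\qquad\gamma=\frac{25\,\lambda}{17+8\kappa}\ \text{ if }\alpha=1,$$
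and with
$$\gamma=\Big(1+(1-\kappa)\frac{\log(e\alpha)}{30\,\alpha}\Big)\lambda\ \text{ if }\alpha\geq1.$$
\end{theorem}
\emph{Proof:} Let $x^t$ correspond to $\cX^t$ as in Section \ref{sec:pre}, and let $u_t=\E[\|x^t\|^2]$. Two nondecreasing functions of the same random variable have nonnegative covariance, so
$$\E_x[\|Zx\|^2]\geq\ED[\|Zx\|^2]\geq\lambda\|x\|^2.$$
By Lemma \ref{lem:red}, $u_{t+1}\leq(1-\lambda)u_t$. This gives the first bound in (\ref{eq:main}).

Now let $W_t=\E[V(x^t)]/(1+b+b\kappa)$. Lemma \ref{lem:drift} gives $0\leq W_t\leq u_t$ and $W_{t+1}\leq W_t-\gamma u_t$. It also gives $\gamma\leq1$, because the left side of (\ref{eq:drift}) is nonnegative. Lemma \ref{lem:seq} yields the second bound.

For $\alpha=0$ every $b$ is admissible, and we let $b\to\infty$. For $\alpha=1$ we take $b=8/9$. For $\alpha\geq1$ we take $b=(\log a)/(28\alpha)$ with $a=e\alpha$. Then $(1+2b)^{4\alpha+3}\leq e^{14\alpha b}=\sqrt a$, and $\log a\leq4a^{1/4}$ gives
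$$\alpha b^2(1+2b)^{4\alpha+3}\leq\frac{e\log^2a}{784\sqrt a}\leq\frac{16e}{784}<1.$$
So $b$ is admissible. Finally $b\leq1/28$, so that $1+b+b\kappa\leq30/28$, and (\ref{eq:main}) remains true when $\gamma$ is decreased. \hfill$\square$

\begin{remark}\rm
Every sufficiently small $b>0$ satisfies (\ref{eq:adm}). Hence (\ref{eq:main}) contains (\ref{eq:old}), and it has a strictly better exponent for every $\alpha$ as soon as $\kappa<1$. For the ATSP-PR method, Lemma \ref{lem:nu} gives a bound in the same two parameters as \cite[Theorem 3.4]{TYZL}:
$$\E\big[\|\cX^{t}-\cX^{\star}\|_{F(\cQ)}^{2}\big]\leq e\Big(1-\frac{25\,\lambda}{17+8\min\{1,q\lambda\}}\Big)^t\|\cX^{0}-\cX^{\star}\|_{F(\cQ)}^{2}.$$
The relative gain $\gamma/\lambda-1$ is at least $8(1-\kappa)/25$. It exceeds the earlier gain $1/q$ whenever $\kappa\leq1-4/q$, and it does not decay with $q$.
\end{remark}

\subsection{Limits of the improvement}

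For a given system and starting point, define the true convergence gap
$$\gamma_\star=1-\limsup_{t\to\infty}\big(\E[\|x^t\|^2]\big)^{1/t}.$$
Theorem \ref{thm:main} implies $\gamma_\star\geq\gamma$.

\begin{theorem}\label{thm:lim}
There are systems, distributions and starting points with the following properties.
\begin{itemize}
\item[(a)] For $\alpha=1$ and any $\varepsilon>0$: $\mathfrak{D}$ is uniform on a finite list, $\kappa\leq\varepsilon$, and $\gamma_\star<\frac95\lambda$.
\item[(b)] For any sufficiently large $\alpha$: $\mathfrak{D}$ is uniform on the rows, $\kappa\leq C/\alpha$, and $\gamma_\star\leq(1+C\alpha^{-1}\log\alpha)\lambda$, where $C$ is an absolute constant.
\item[(c)] For any $\alpha\geq0$ and $\varepsilon>0$: $\kappa=1$ and $\gamma_\star\leq(1+\varepsilon)\lambda$.
\end{itemize}
\end{theorem}
\emph{Proof:} We take $l=p=1$, $\cQ=\cI$ and $\cB=0$. Any list of orthogonal projectors arises by taking $\cA=\cI$ and using the projectors themselves as sketches. As before, $u_t=\E[\|x^t\|^2]$.

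(a) Let $N$ be a large multiple of $5$, let $\eta=1/N$ and $\beta=\sqrt{1-\eta^2}$, and write $x=(c,h)\in\mathbb{R}\times\mathbb{R}^N$. The list contains the $2N$ projectors onto the lines spanned by $(\eta,\pm\beta\mathbf{e}_j)$, $j=1,\dots,N$, where $\mathbf{e}_j$ is a coordinate vector. It also contains $N/5$ copies of the projector onto $\{0\}\times\mathbb{R}^N$. We call the corresponding steps \emph{line steps} and \emph{resets}. Then $q=11N/5$ and
$$q\bZ=\mathrm{diag}\big(2N\eta^2,\ (2\beta^2+N/5)I_N\big),\qquad\lambda=\frac{10}{11}\eta^2,\qquad\kappa\leq q\lambda=\frac2N.$$
Start at $x^0=(1,0)$. Let $L$ be the number of steps up to and including the first reset, so that $x^L=(c_L,0)$. If the error vanishes earlier, we count the next step as a reset. Let $K=L-1$, and let $K'\leq K$ count the line steps before time $L$ whose index $j$ has already been used.

We always have $|c|\leq1$. Right after a line step with index $j$, we have $\beta|h_j|=\eta|c|$. Hence $\beta|h_j|\leq\eta$ at all times. A line step changes $c$ by $-\eta(\eta c\pm\beta h_j)$, which has modulus at most $\eta^2$ for a new index and at most $2\eta^2$ otherwise. A reset leaves $c$ unchanged. Thus
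\begin{equation}\label{eq:cL}
0\leq1-c_L^2\leq2(1-c_L)\leq2\eta^2(K+K').
\end{equation}

The losses of the lines add up to $2N\eta^2c^2+2\beta^2\|h\|^2$, and those of the resets add up to $(N/5)\|h\|^2$. After any line step $\|h\|^2\geq\eta^2c^2$, so the next step is a reset with probability at least
$$\frac{N/5}{N/5+2N+2}\geq\frac1{13}.$$
Therefore $\mathbf{P}(K>k)\leq(12/13)^k$, uniformly in $N$.

Fix $k$ and let $N\to\infty$. After $k$ line steps with distinct indices, $c\to1$ and $\|h\|^2/\eta^2\to k$. The next step is then a reset with probability tending to $k/(10+k)$, and it repeats an index with probability $O(k/N)$. The uniform tail bound lets us pass to the limit in expectations, which gives
$$\E[K']\to0,\qquad\E[K]\to\mu=\sum_{k\geq0}\prod_{j=1}^k\frac{10}{10+j},\qquad\E[Lc_L^2]\to\mu+1.$$
The terms of this series with $k\leq6$ sum to less than $4.12$. The term $k=7$ is less than $0.103$, and the later ratios are at most $10/18$. Hence $\mu<4.4$.

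Let $\rho=1-\frac95\lambda$. By (\ref{eq:cL}) and $2\eta^2=\frac{11}5\lambda$,
$$\E[c_L^2\rho^{-L}]\geq\E[c_L^2]+\tfrac95\lambda\,\E[Lc_L^2]\geq1+\lambda\Big(\tfrac95(\mu+1)-\tfrac{11}5\mu+o(1)\Big).$$
Since $\mu<4.5$, this exceeds $1$ for large $N$. Fix such an $N$ with $2/N\leq\varepsilon$. By monotone convergence there is $\rho_1>\rho$ with $M=\E[c_L^2\rho_1^{-L}]\geq1$. At time $L$ the process restarts from $c_Lx^0$, and the sampling rule is invariant under scaling. So $U=\sum_{t\geq0}\rho_1^{-t}u_t$ satisfies $U\geq1+MU$, which forces $U=\infty$. Hence $\limsup u_t^{1/t}\geq\rho_1>\rho$.

(b) Let $q=2\lceil\alpha\rceil$, $\eta=\alpha^{-2}$ and $\zeta=\alpha^{-4/\alpha}$. The matrix has $q$ unit rows in $\mathbb{R}^3$. Two of them are
$$a_\pm=\big(\sqrt{\eta/2},\ \pm\sqrt{1-\eta/2},\ 0\big),$$
and the others are $(q-2)/2$ copies of each of $(\sqrt{2\zeta\eta},\,0,\,\pm\sqrt{1-2\zeta\eta})$. Then
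$$q\bZ=\mathrm{diag}\big(\eta+2(q-2)\zeta\eta,\ \ 2-\eta,\ \ (q-2)(1-2\zeta\eta)\big).$$
For large $\alpha$ the first entry is the smallest. It follows that $2\eta=(1+O(\alpha^{-1}\log\alpha))\lambda$ and $\kappa\leq q\lambda=O(1/\alpha)$.

Let $x_\pm=(\sqrt{1-\eta/2},\,\mp\sqrt{\eta/2},\,0)$. At $x_\pm$, the row $a_\pm$ has loss $0$, the row $a_\mp$ has loss $\eta(2-\eta)$, and each other row has loss $\zeta\eta(2-\eta)$. So $a_\mp$ is selected with probability $1/(1+(q-2)\alpha^{-4})$, and this step sends $x_\pm$ to $(1-\eta)x_\mp$. Start at $x_+$ and keep only the alternating path. This gives
$$u_t\geq\Big(\frac{(1-\eta)^2}{1+q\alpha^{-4}}\Big)^t.$$
Therefore $\gamma_\star\leq2\eta+q\alpha^{-4}=2\eta(1+O(1/\alpha))$, which proves (b).

(c) Let $\cA=\cI$ and let the sketch be a standard Gaussian $n\times\tau$ matrix with $\tau<n$. Then $\bZ=(\tau/n)I$, so $\lambda=\tau/n$ and $\kappa=1$. Under $\mathfrak{D}$, the ratio $\|Zx\|^2/\|x\|^2$ has the beta distribution with parameters $\tau/2$ and $(n-\tau)/2$. Reweighting raises the first parameter by $\alpha$. Hence
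$$\gamma_\star=\frac{\tau+2\alpha}{n+2\alpha}\leq\Big(1+\frac{2\alpha}\tau\Big)\lambda,$$
and it suffices to take $\tau$ large. \hfill$\square$

\begin{remark}\rm
Part (b) shows that the order $(\log\alpha)/\alpha$ in Theorem \ref{thm:main} is optimal. Part (c) shows that the gain must vanish at $\kappa=1$. On the systems in (a) and (b), uniform sampling has $\gamma\geq2\lambda/(1+q\lambda)$, which is close to $2\lambda$. So the proportional rule can converge more slowly than uniform sampling. The max-distance rule follows the alternating path in (b), and its gap there is about half that of uniform sampling.
\end{remark}

\begin{remark}\rm
No uniform one-step estimate of the error can give Theorem \ref{thm:main}. Take the rows of part (b) with $\zeta=1$, any even $q\geq4$ and small $\eta$, so that $\lambda=(2q-3)\eta/q$. At $x_+$, which is a possible outcome of a step, all nonzero losses are equal. For every $\alpha>0$, the next step reduces $\|x\|^2$ by exactly $\eta(2-\eta)<\frac{2q}{2q-3}\lambda$. Yet for $\alpha=1$, Theorem \ref{thm:main} gives $\gamma/\lambda\to25/17$ as $\eta\to0$. When the losses always stay very uneven, the one-step bounds of \cite{TYZL,St} can be the stronger ones, and they remain valid alongside (\ref{eq:main}).
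\end{remark}

\section{The Fourier version of the bound}\label{sec:F}

Write $\widehat{\cZ}=\mathrm{fft}(\cZ,[~],3)$, and likewise for other tensors. A unitary matrix that does not depend on the sketch brings $\mathrm{bcirc}(\cZ)$ to block diagonal form, with blocks $\widehat{\cZ}_{(1)},\dots,\widehat{\cZ}_{(l)}$ \cite{KM}. Together with Lemma \ref{lem:nu}, this gives
\begin{equation}\label{eq:four}
\lambda=\min_k\lambda_{\min}\big(\ED[\widehat{\cZ}_{(k)}]\big),\qquad\nu\leq\max_k\ \operatorname{ess\,sup}\big\|\widehat{\cZ}_{(k)}\,\ED[\widehat{\cZ}_{(k)}]^{-1}\widehat{\cZ}_{(k)}\big\|_2.
\end{equation}
Thus (\ref{eq:main}) also sharpens \cite[Theorem 4.1]{TYZL}. In the Kaczmarz setting both quantities are explicit.

\begin{corollary}
Let $\cQ=\cI$ and $\alpha=1$, and let $\mathfrak{D}$ be uniform on the sketches $\cI_{(:,i,:)}$, $i=1,\dots,m$. Let $A_k$ be $\widehat{\cA}_{(k)}$ with its nonzero rows scaled to unit length, and assume that each $A_k$ has full column rank. Put $\sigma=\min_k\sigma_{\min}(A_k)$, and let $\chi=\max_{k,i}(A_kA_k^\dag)_{ii}\leq1$ be the largest leverage score. Then
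$$\E\big[\|\cX^t-\cX^\star\|_F^2\big]\leq e\Big(1-\frac{25}{17+8\chi\sigma^2}\cdot\frac{\sigma^2}m\Big)^t\|\cX^0-\cX^\star\|_F^2.$$
\end{corollary}
\emph{Proof:} For the $i$-th sketch, $\widehat{\cZ}_{(k)}=aa^H$, where $a^H$ is the $i$-th row of $A_k$. So $\ED[\widehat{\cZ}_{(k)}]=A_k^HA_k/m$ and $\lambda=\sigma^2/m$. The norm in (\ref{eq:four}) equals $m\,a^H(A_k^HA_k)^{-1}a\leq m\chi$. Hence $\kappa\leq\chi\sigma^2$, and Theorem \ref{thm:main} applies. \hfill$\square$

\begin{remark}\rm
If a single normalized Fourier slice has a singular value of at most $0.3$, the corollary gives $\gamma\geq1.41\lambda$. The value from \cite[Theorem 3.4]{TYZL} is $(1+1/m)\lambda$.
\end{remark}

\section{The second improved strategy}\label{sec:II}

In \cite[Section 5]{TYZL}, each subsystem $\widehat{\cA}_{(k)}\widehat{\cX}_{(k)}=\widehat{\cB}_{(k)}$ is given its own distribution $\mathfrak{D}_k$ of sketches and is solved in the metric of $\widehat{\cQ}_{(k)}$. The second strategy of that paper returns
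$$\cX^t=\mathrm{Re}\big(\mathrm{ifft}(\widehat{\cX}^t,[~],3)\big).$$
Let each subsystem reweight $\mathfrak{D}_k$ by the $\alpha$-th power of its own losses. The cases $\alpha=0$ and $\alpha=1$ then include the TSP-II and ATSP-PR-II methods of \cite{TYZL}.

\begin{theorem}
Assume that the expected projector of each subsystem is Hermitian positive definite. Let $\lambda_k$ be its smallest eigenvalue, and let $\gamma_k$ be any value that Theorem \ref{thm:main} assigns to the parameters of the $k$-th subsystem. Then, for every real $\cX^0$,
$$\E\big[\|\cX^t-\cX^\star\|_{F(\cQ)}^2\big]\leq\max_{k=1,\dots,l}\min\big\{(1-\lambda_k)^t,\ e(1-\gamma_k)^t\big\}\,\|\cX^0-\cX^\star\|_{F(\cQ)}^2.$$
\end{theorem}
\emph{Proof:} Let $x_k^t=\widehat{\cQ}_{(k)}^{1/2}(\widehat{\cX}^t_{(k)}-\widehat{\cX}^\star_{(k)})$. Section \ref{sec:conv} uses only that $Z$ is a random orthogonal projector on a finite-dimensional real inner product space. It therefore applies to $\mathbb{C}^{n\times p}$ with the inner product $\mathrm{Re}\,\mathrm{tr}(x^Hz)$, and gives
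$$\E[\|x_k^t\|^2]\leq\min\{(1-\lambda_k)^t,\ e(1-\gamma_k)^t\}\,\|x_k^0\|^2.$$
Since $\cQ^{\frac12}$ and $\cX^\star$ are real, $\cQ^{\frac12}*(\cX^t-\cX^\star)$ is the real part of the tensor whose Fourier slices are the $x_k^t$. Taking real parts does not increase the Frobenius norm. By Parseval's identity,
$$\|\cX^t-\cX^\star\|_{F(\cQ)}^2\leq\frac1l\sum_{k=1}^l\|x_k^t\|^2,$$
with equality at $t=0$. The two estimates together prove the claim. \hfill$\square$

\section{Conclusion}\label{sec:con}

For sampling weighted by any fixed power of the sketched loss, we have improved the convergence exponent of the TSP method by a factor that depends only on that power and on $\kappa$. The gain has the optimal order for large powers, and it carries over to the variants that sample the Fourier slices separately. For the proportional rule on ill-conditioned systems, the worst-case value of $\gamma_\star/\lambda$ lies between $25/17$ and $9/5$. Its exact value remains open.

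\end{document}
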